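# An exact parameter criterion for strong convergence of the projection and contraction method with bounded non-vanishing inertia for variational inequalities and demicontractive fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the inertial projection and contraction method of Jolaoso and Aphane for a common solution of a variational inequality and a fixed point problem in a real Hilbert space. Their strong convergence theorem requires $\theta_n\|x_n-x_{n-1}\|=o(\alpha_n)$, where $\theta_n$ and $\alpha_n$ are the inertial and viscosity parameters. We determine exactly for which sequences $\{\Theta_n\}$, bounded and bounded away from zero, this can be relaxed to $(\theta_n-\Theta_n)_+\|x_n-x_{n-1}\|=o(\alpha_n)$. The relaxation parameters must stay away from their degenerate values, but they and $\Theta_n$ need not be monotone, periodic or convergent. The criterion compares a quartic energy of the parameters with the sums of $\alpha_n$. It is necessary and sufficient for a class of problems with a Minty-type condition and a demicontractive mapping. In particular, it is sufficient for the smaller pseudomonotone class of the original theorem. As a consequence, viscosity stabilizes inertia above the critical constant $\theta^*$: with constant relaxation parameters, $\theta_n=\theta^*+n^{-p}$ and $\alpha_n=an^{-q}$, $0<q\le1$, the method converges on the whole class if and only if $2p>q$.

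**MSC:** 65K15; 47J25; 65J15; 90C33

**Keywords:** Variational inequalities; Pseudomonotone; Projection and contraction method; Inertial parameter; Demicontractive mapping; Strong convergence

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $A,T:H\to H$. The variational inequality problem (VIP) asks for

$$x^\dagger\in C\quad\text{with}\quad\langle Ax^\dagger,y-x^\dagger\rangle\ge0\quad\forall y\in C.\tag{1.1}$$

Its solution set is written $VI(C,A)$, and $F(T)$ is the fixed point set of $T$. We look for a point of $Sol=VI(C,A)\cap F(T)$.

For monotone Lipschitz operators, the extragradient method of Korpelevich [12] solves (1.1) with two projections onto $C$ per step. Censor et al. [4] replaced one of them by a projection onto a half-space. The projection and contraction method of He [9] needs only one:

$$\begin{cases}y_n=P_C(w_n-\lambda_nAw_n),\\ d_n=w_n-y_n-\lambda_n(Aw_n-Ay_n),\\ z_n=w_n-\gamma\xi_nd_n,\qquad \xi_n=\langle w_n-y_n,d_n\rangle/\|d_n\|^2,\end{cases}\tag{1.2}$$

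with $w_n=x_n$ and $x_{n+1}=z_n$. Dong et al. [8] added inertia in the sense of Polyak [16] and proved weak convergence.

Jolaoso and Aphane [10] combined (1.2) with a line search and Moudafi's viscosity method [14]:

$$\begin{cases}w_n=x_n+\theta_n(x_n-x_{n-1}),\\ u_n=\delta_nz_n+(1-\delta_n)Tz_n,\\ x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+(1-\alpha_n-\beta_n)u_n.\end{cases}\tag{1.3}$$

They take $A$ pseudomonotone, Lipschitz and weakly sequentially continuous, $T$ strictly pseudocontractive and $f$ a contraction. Their Theorem 3.7 gives strong convergence provided that

$$\theta_n\|x_n-x_{n-1}\|=o(\alpha_n).\tag{1.4}$$

Such on-line rules are common; see [5, 20]. They involve the unknown iterates, and they make the inertial displacement negligible compared with a parameter that itself tends to zero.

Conditions on the parameters alone go back to Alvarez and Attouch [1], who obtained weak convergence for nondecreasing inertia bounded by a constant below $1/3$. Attouch and Cabot [2] treated general variable parameters. Maulén et al. [13] and Cortild and Peypouquet [6] treated quasi-nonexpansive operators, and the latter tested the tightness of their inequality numerically on rotations. Strongly convergent anchored methods without an on-line rule are given in [11, 23], under explicit bounds on the inertia. Hybrid schemes such as [19] obtain strong convergence through an additional projection instead. These works give sufficient conditions. They do not say which parameter sequences actually make (1.3) converge.

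In this paper we answer that question when $\beta_n$ stays away from $1$, $\delta_n$ stays away from $1$ and from the demicontractivity constant, and the inertial bound $\Theta_n$ lies in a compact subset of $(0,\infty)$. We replace (1.4) by

$$(\theta_n-\Theta_n)_+\|x_n-x_{n-1}\|=o(\alpha_n),\tag{1.5}$$

which holds automatically when $0\le\theta_n\le\Theta_n$. Theorem 3.10 shows that (1.5) guarantees strong convergence for all problems in Assumption 3.1 if and only if the parameters satisfy an explicit condition (E). No borderline case remains: if (E) fails, the iterates are unbounded for some problem in the class. This class is larger than that of [10]. Inside the class of [10] we prove necessity only for constant inertial and relaxation parameters.

## 2 Preliminaries

We write $\rightharpoonup$ for weak convergence and $t_+=\max\{t,0\}$. The letters $c$ and $K$ denote positive constants that may change from line to line. The projection $P_C$ satisfies

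$$\langle x-P_Cx,y-P_Cx\rangle\le0\quad\forall x\in H,\ y\in C.\tag{2.1}$$

The Minty set $M(C,A)=\{p\in C:\langle Ay,y-p\rangle\ge0\ \forall y\in C\}$ is closed and convex. For continuous $A$ it is contained in $VI(C,A)$, by Minty's lemma.

**Definition 2.1** The operator $A$ is *pseudomonotone* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$. For $\kappa\in[0,1)$, a mapping $T$ with $F(T)\neq\emptyset$ is *$\kappa$-demicontractive* if

$$\|Tz-p\|^2\le\|z-p\|^2+\kappa\|z-Tz\|^2\quad\forall z\in H,\ p\in F(T).\tag{2.2}$$

We call $I-T$ *demiclosed at $0$* if $z_k\rightharpoonup p$ and $z_k-Tz_k\to0$ imply $p\in F(T)$.

A $\kappa$-strict pseudocontraction with a fixed point has both properties; see [10, Remark 2.2]. Inequality (2.2) is equivalent to $2\langle z-p,z-Tz\rangle\ge(1-\kappa)\|z-Tz\|^2$, which exhibits $F(T)$ as an intersection of closed convex sets. For $u=\delta z+(1-\delta)Tz$ with $\delta<1$, it is also equivalent to

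$$\|u-p\|^2\le\|z-p\|^2-\frac{\delta-\kappa}{1-\delta}\|u-z\|^2.\tag{2.3}$$

We shall need the following closedness property of $A$:

$$y_k\in C,\quad y_k\rightharpoonup p,\quad\liminf_k\langle Ay_k,y-y_k\rangle\ge0\ \ \forall y\in C\quad\Longrightarrow\quad p\in VI(C,A).\tag{2.4}$$

Every continuous monotone operator has it, by Minty's lemma. The next argument is essentially that of Vuong [21].

**Lemma 2.2** *Let $A$ be continuous and pseudomonotone on $H$. Suppose that $y_k\rightharpoonup p$ and $Ay_k\to0$ imply $Ap=0$, as is the case when $A$ is weakly sequentially continuous. Then $VI(C,A)=M(C,A)$ and (2.4) holds.*

*Proof* The equality follows from the definition and Minty's lemma. Let $\{y_k\}$ be as in (2.4). If a subsequence of $\{Ay_k\}$ tends to $0$, then $Ap=0$. Otherwise fix $y\in C$ and, for large $k$, put
$$y^k=y+\langle Ay_k,y_k-y\rangle_+\,Ay_k/\|Ay_k\|^2.$$
Then $y^k\to y$ and $\langle Ay_k,y^k-y_k\rangle\ge0$. Hence $\langle Ay^k,y^k-y_k\rangle\ge0$, and in the limit $\langle Ay,y-p\rangle\ge0$. □

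**Lemma 2.3** (see [7]) *For $w\in H$, the function $\lambda\mapsto\|w-P_C(w-\lambda Aw)\|/\lambda$ is nonincreasing on $(0,\infty)$.*

Now fix $\{\alpha_n\}\subset(0,1)$ with $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

**Definition 2.4** A nonnegative sequence $\{a_n\}$ is *negligible* if $\sup_{n\le N}\sum_{j=n}^N(a_j-\varepsilon\alpha_j)<\infty$ for every $\varepsilon>0$.

Summable sequences and sequences of order $o(\alpha_n)$ are negligible. So are sums and positive multiples of negligible sequences. For $\chi\in(0,1)$ and bounded $a_n\ge0$, put $\hat a_n=\sum_{j\ge1}\chi^{|n-j|}a_j$. Interchanging sums gives

$$\sum_{j=n}^N\hat a_j\le K_\chi\Big(\sum_{j=n}^Na_j+\sup_ja_j\Big).\tag{2.5}$$

By (2.5) and the Cauchy–Schwarz inequality, $\{\hat a_n^2\}$ is negligible whenever $\{a_n^2\}$ is.

**Lemma 2.5** *Let $\Phi_n,\Delta_n,R_n,\eta_n,b_n$ be nonnegative, with $\{\eta_n^2\}$ negligible. For $\chi\in(0,1)$ put*

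$$Y_n=\sum_{j=2}^n\chi^{n-j}\Phi_j,\qquad Z_n=\chi^n+\sum_{j=2}^n\chi^{n-j}\Delta_j.$$

*Suppose that there are $c,K>0$ such that, for all large $n$,*

$$\Phi_{n+1}\le(1-c\alpha_n)\Phi_n-c\Delta_n+\eta_nR_n+\alpha_nb_n,\tag{2.6}$$

$$R_n\le K(tY_n+Z_n/t)\quad\forall t>0.\tag{2.7}$$

*If $\{b_n\}$ is bounded, so is $\{\Phi_n\}$. If $b_n\to0$, then $\Phi_n\to0$.*

*Proof* Put $\Psi_n=\Phi_n+c\chi Z_{n-1}$. Since $\Delta_n=Z_n-\chi Z_{n-1}$, (2.6) gives

$$\Psi_{n+1}\le(1-c\alpha_n)\Psi_n-c(1-\chi-c\alpha_n)Z_n+\eta_nR_n+\alpha_nb_n.$$

If $\eta_n>0$, use (2.7) with $t=2K\eta_n/(c(1-\chi))$. For $n\ge n_0$, with $n_0$ large, we obtain

$$\Psi_{n+1}\le(1-c\alpha_n)\Psi_n+K_1\eta_n^2Y_n+\alpha_nb_n.$$

We may also assume $1-c\alpha_n\ge\sqrt\chi$ for $n\ge n_0$. Let $M=1/(1-\sqrt\chi)$, $B_{n_0}=\Psi_{n_0}+Y_{n_0}$ and

$$B_{n+1}=(1-c\alpha_n+K_1M\eta_n^2)B_n+\alpha_nb_n.$$

By induction, $\Psi_n\le B_n$ and $Y_n\le MB_n$. Indeed, these two bounds give $\Psi_{n+1}\le B_{n+1}$, and then
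$$Y_{n+1}\le\chi MB_n+B_{n+1}\le(\sqrt\chi M+1)B_{n+1}=MB_{n+1}.$$

Negligibility yields, uniformly in $n_0\le i\le n$,

$$\prod_{j=i}^n(1-c\alpha_j+K_1M\eta_j^2)\le K_2\exp\Big(-\frac c2\sum_{j=i}^n\alpha_j\Big)\le K_2\prod_{j=i}^n\Big(1-\frac{c\alpha_j}4\Big),$$

with $K_2\ge1$. Hence $B_n\le K_2B_n'$, where $B_{n_0}'=B_{n_0}$ and $B_{n+1}'=(1-c\alpha_n/4)B_n'+\alpha_nb_n$. This standard recursion satisfies $\limsup B_n'\le(4/c)\limsup b_n$; see [22]. □

## 3 Main results

Fix $\kappa\in[0,1)$. We list the conditions on the problem separately from those on the parameters.

**Assumption 3.1**

A. $C$ is a nonempty closed convex subset of a real Hilbert space $H$.

B. $A:H\to H$ is uniformly continuous on bounded sets and satisfies (2.4).

C. $T:H\to H$ is $\kappa$-demicontractive and $I-T$ is demiclosed at $0$.

D. $\emptyset\ne Sol\subset M(C,A)$.

E. $f:H\to H$ is a contraction, with some coefficient $\rho\in(0,1)$.

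**Assumption 3.2** We have $\gamma\in(0,2)$, $\sigma>0$, $l,\mu\in(0,1)$, and

- $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
- $0\le\beta_n<1-\alpha_n$ and $\sup\beta_n<1$;
- $\kappa<\inf\delta_n\le\sup\delta_n<1$;
- $0<\inf\Theta_n\le\sup\Theta_n<\infty$.

*Remark 3.3* By Lemma 2.2, the problems of [10] satisfy Assumption 3.1. Condition D is of the type used in [17]. It gives $Sol=M(C,A)\cap F(T)$, a closed convex set, so there is a unique $\bar x$ with $\bar x=P_{Sol}f(\bar x)$.

The bounds $\sup\beta_n<1$ and $\sup\delta_n<1$ are not stated in [10], but the proof there uses them, and they cannot simply be omitted. If $H=C=\mathbb R$, $A=T=0$, $f\equiv1$, $\theta_n=0$ and $(1-\alpha_n-\beta_n)(1-\delta_n)=o(\alpha_n)$, then (1.3) gives $x_n\to1\notin Sol$.

The following is the algorithm of [10], without its stopping test, which does not check membership in $F(T)$.

**Algorithm 3.4** Choose $x_0,x_1\in H$ and set $n=1$.

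*Step 1.* Choose $\theta_n\ge0$ and put $w_n=x_n+\theta_n(x_n-x_{n-1})$. Let $\lambda_n$ be the largest number in $\{\sigma,\sigma l,\sigma l^2,\dots\}$ for which $y_n=P_C(w_n-\lambda_nAw_n)$ satisfies

$$\lambda_n\|Aw_n-Ay_n\|\le\mu\|w_n-y_n\|.\tag{3.1}$$

*Step 2.* Compute $z_n$ from (1.2), with $z_n=w_n$ if $d_n=0$. Compute $u_n$ and $x_{n+1}$ from (1.3). Increase $n$ by one and return to Step 1.

With $v_n=x_n-x_{n-1}$ and $\tau_n=1-\beta_n$, the update reads

$$v_{n+1}=\tau_n(u_n-x_n)+\alpha_n(f(x_n)-u_n).\tag{3.2}$$

To state the criterion, put

$$\nu^A=\frac{2-\gamma}\gamma,\qquad\nu_n^T=\frac{\delta_n-\kappa}{1-\delta_n},\qquad\nu_n=\frac{\nu^A\nu_n^T}{\nu^A+\nu_n^T},$$

$$m_n=\tau_n\Theta_n,\qquad W_n=1+m_n+m_nm_{n+1}+\cdots,\qquad\bar W=\sup_nW_n.$$

The constant $\nu_n$ corresponds to the composition rule of [15], and the sums $W_n$ are those used in [2]. If $\bar W<\infty$, let $h_n=\tau_nW_{n+1}$ and $S_n=W_n-1=h_n\Theta_n$. For vectors or real numbers $v,s$, define

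$$q_n(v,s)=h_n\big[\nu_n\|s-\Theta_nv\|^2-(h_n-1)(\|s\|^2-\Theta_n^2\|v\|^2)\big].$$

For finitely supported real sequences $s=(s_n)_{n\ge1}$, with $s_0=0$ and $\tau_0=1$, let

$$Q(s)=\sum_{n\ge1}q_n(\tau_{n-1}s_{n-1},s_n),$$

$$E(n,N)=\max\Big\{-2Q(s)-\sum_js_j^4:\ s_j=0\text{ for }j\notin[n,N]\Big\}.$$

The criterion is

$$\bar W<\infty\quad\text{and}\quad\sup_{n\le N}\Big\{E(n,N)-\varepsilon\sum_{j=n}^N\alpha_j\Big\}<\infty\quad\text{for every }\varepsilon>0.\tag{E}$$

Two facts will be used repeatedly when $\bar W<\infty$. Since $m_jW_{j+1}=W_j-1\le(1-1/\bar W)W_j$,

$$m_n\cdots m_{j-1}\le\bar W(1-1/\bar W)^{j-n}\quad(j\ge n).\tag{3.3}$$

Also, for $w=x+\Theta_nv$ and $u=x+s$, expansion gives

$$\|x+h_ns\|^2-\|x+S_nv\|^2=h_n\big[\|u\|^2-\|w\|^2+(h_n-1)(\|s\|^2-\Theta_n^2\|v\|^2)\big].\tag{3.4}$$

Assumption 3.2 is in force from now on. We prepare the theorem with five lemmas, the first of which is standard.

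**Lemma 3.5** *Under Assumption 3.1 the line search terminates, and for $x^*\in Sol$,*

$$\|w_n-x^*\|^2-\|u_n-x^*\|^2\ge\nu^A\|z_n-w_n\|^2+\nu_n^T\|u_n-z_n\|^2\ge\nu_n\|u_n-w_n\|^2.\tag{3.5}$$

*If $w_n\rightharpoonup p$ and $u_n-w_n\to0$ along a subsequence, then $p\in Sol$.*

*Proof* Let $y(\lambda)=P_C(w_n-\lambda Aw_n)$, so that $y(\lambda)\to P_Cw_n$ as $\lambda\to0$. If $w_n\notin C$, the left side of (3.1) tends to zero and the right side does not. If $y(\sigma)=w_n$, then $\sigma$ is accepted. In the remaining case $Ay(\lambda)\to Aw_n$, while $\|w_n-y(\lambda)\|/\lambda$ stays away from zero by Lemma 2.3. Thus the search terminates.

By (2.1) and condition D, $\langle d_n,y_n-x^*\rangle\ge0$. By (3.1),
$$\langle d_n,w_n-y_n\rangle\ge(1-\mu)\|w_n-y_n\|^2,\qquad\|d_n\|\le(1+\mu)\|w_n-y_n\|.$$
If $d_n\neq0$, it follows that $\xi_n>0$ and $\langle d_n,w_n-x^*\rangle\ge\xi_n\|d_n\|^2$. Hence, in all cases,

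$$\|z_n-x^*\|^2\le\|w_n-x^*\|^2-\nu^A\|z_n-w_n\|^2,\qquad\|z_n-w_n\|\ge\gamma\frac{1-\mu}{1+\mu}\|w_n-y_n\|.$$

Now (2.3) and the Cauchy–Schwarz inequality give (3.5).

Along the given subsequence, the left side of (3.5) tends to zero. So do $z_n-w_n$, $w_n-y_n$ and $z_n-Tz_n$, and therefore $p\in F(T)$. Put $\bar\lambda_n=\min\{\sigma,\lambda_n/l\}$ and $\bar y_n=y(\bar\lambda_n)$. Lemma 2.3 gives $w_n-\bar y_n\to0$, hence $Aw_n-A\bar y_n\to0$. Either $\lambda_n=\bar\lambda_n=\sigma$ or $\bar\lambda_n$ violates (3.1), so $(w_n-\bar y_n)/\bar\lambda_n\to0$. By (2.1), for $y\in C$,

$$\langle A\bar y_n,y-\bar y_n\rangle\ge\big\langle(w_n-\bar y_n)/\bar\lambda_n+A\bar y_n-Aw_n,\ y-\bar y_n\big\rangle\to0.$$

Property (2.4) gives $p\in VI(C,A)$. □

Suppose that $\bar W<\infty$. Collecting terms, we can write

$$Q(s)=\sum_{n\ge1}(D_ns_n^2-2G_ns_{n-1}s_n),\qquad G_n=h_n\nu_n\Theta_n\tau_{n-1},$$

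where $\{D_n\}$ is bounded and $0<\inf G_n\le\sup G_n<\infty$. The sequence $\psi$ constructed next yields both the Lyapunov function and the divergent example. Its construction uses the classical convexity of such energies in $s^2$; compare [3].

**Lemma 3.6** *Let $\bar W<\infty$. There is a bounded sequence $\psi_n\ge0$ such that*

$$Q(s)+\sum_n\psi_n^2s_n^2\ge0\quad\text{for all finitely supported }s,\tag{3.6}$$

$$Q(\psi1_{[n,N]})=-\sum_{j=n}^N\psi_j^4+O(1)\quad\text{uniformly in }n\le N.\tag{3.7}$$

*Condition (E) holds if and only if $\{\psi_n^4\}$ is negligible.*

*Proof* Let $\psi$ minimize $2Q(s)+\sum s_j^4$ over sequences supported in $[1,L]$. Since $Q(|s|)\le Q(s)$, we may take $\psi\ge0$. For $n\le L$,

$$D_n\psi_n-G_n\psi_{n-1}-G_{n+1}\psi_{n+1}+\psi_n^3=0.\tag{3.8}$$

At a largest coordinate, (3.8) bounds $\psi$ independently of $L$.

For $s$ supported in $[1,L]$ and $t>0$, put $s_n^t=(\psi_n^2+ts_n^2)^{1/2}$. Then $s_{n-1}^ts_n^t\ge\psi_{n-1}\psi_n+ts_{n-1}s_n$, so $Q(s^t)\le Q(\psi)+tQ(s)$. Minimality gives
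$$0\le2t\Big(Q(s)+\sum\psi_n^2s_n^2\Big)+O(t^2),$$
and (3.6) follows for these $s$. A diagonal limit as $L\to\infty$ satisfies (3.6) and (3.8) without restriction.

Multiplying (3.8) by $\psi_j$ and summing over $[n,N]$ gives (3.7), with remainder $G_n\psi_{n-1}\psi_n+G_{N+1}\psi_N\psi_{N+1}$. Finally, (3.7) and (3.6) give respectively the two inequalities

$$\sum_{j=n}^N\psi_j^4-K\le E(n,N)\le\sum_{j=n}^N\psi_j^4.\qquad\square$$

The next proof uses the factorization of a nonnegative Jacobi form by a positive solution; see [18].

**Lemma 3.7** *Let (E) hold. There are $c>0$ and bounded nonnegative sequences $P_n,k_n,\eta_n$ $(n\ge2)$, with $\{\eta_n^2\}$ negligible, such that*

$$V_n(x,v)=\max\{\|x\|^2,\ \|x+S_nv\|^2+P_n\|v\|^2\}$$

*has the following property. If $0\le\theta\le\Theta_n$, $w=x+\theta v$, $u=x+s$ and $\Gamma:=\|w\|^2-\|u\|^2-\nu_n\|u-w\|^2\ge0$, then*

$$V_{n+1}(x+\tau_ns,\tau_ns)\le V_n(x,v)-c\Big(\Gamma+\Big\|s-\frac{k_n\theta}{\Theta_n}v\Big\|^2\Big)+\eta_n\|s\|^2.\tag{3.9}$$

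*Proof* Define $\phi_0=0$, $\phi_1=1$ and

$$G_{n+1}\phi_{n+1}+G_n\phi_{n-1}=(D_n+\psi_n^2)\phi_n.\tag{3.10}$$

Suppose $\phi_1,\dots,\phi_N>0\ge\phi_{N+1}$. At $(\phi_1,\dots,\phi_N,t,0,\dots)$, the left side of (3.6) equals $G_{N+1}\phi_N(\phi_{N+1}-2t)+O(t^2)$, which is negative for small $t>0$. Hence $\phi_n>0$ for all $n\ge1$. By (3.10), the numbers $k_n=\phi_n/(\tau_{n-1}\phi_{n-1})$ are bounded and bounded away from zero.

Write $q_n(v,s)=a_n\|s\|^2-2b_n\langle v,s\rangle+c_n\|v\|^2$, so that $b_n=G_n/\tau_{n-1}$ and $D_n=a_n+\tau_n^2c_{n+1}$. Put $p_n=b_nk_n-c_n$. Completing the square and using (3.10), we get

$$q_n(v,s)+p_n\|v\|^2-p_{n+1}\|\tau_ns\|^2=\frac{b_n}{k_n}\|s-k_nv\|^2-\psi_n^2\|s\|^2.\tag{3.11}$$

For $s=\Theta_nv$ we have $q_n(v,s)=0$, so $p_n\ge m_n^2p_{n+1}-\Theta_n^2\psi_n^2$. Since $\{p_n\}$ is bounded, iteration and (3.3) give

$$p_n\ge-K\sum_{j\ge n}(1-1/\bar W)^{j-n}\psi_j^2.$$

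Set $P_n=(p_n)_+$ and $\eta_n=\psi_n^2+P_{n+1}-p_{n+1}$. By Lemma 3.6 and (2.5), $\{\eta_n^2\}$ is negligible.

Let $U_n(x,v)=\|x+S_nv\|^2+P_n\|v\|^2$ and $\tilde v=\theta v/\Theta_n$. By convexity in $v$, $U_n(x,\tilde v)\le V_n(x,v)$. The right side of (3.4), applied to $\tilde v$, equals $-q_n(\tilde v,s)-h_n\Gamma$. Thus (3.11) yields

$$U_{n+1}(x+\tau_ns,\tau_ns)=\|x+h_ns\|^2+P_{n+1}\|\tau_ns\|^2\le V_n(x,v)-c(\Gamma+\|s-k_n\tilde v\|^2)+\eta_n\|s\|^2.$$

Moreover, $x+\tau_ns=(1-W_{n+1}^{-1})x+W_{n+1}^{-1}(x+h_ns)$. So $\|x+\tau_ns\|^2$ obeys the same bound with $c/\bar W$ in place of $c$. □

We now fix notation for a run satisfying (1.5), under (E) and Assumption 3.1. After a translation we may assume $\bar x=0$. Put

$$\tilde\theta_n=\min\{\theta_n,\Theta_n\},\qquad\tilde k_n=k_n\tilde\theta_n/\Theta_n,\qquad\tilde w_n=x_n+\tilde\theta_nv_n.$$

Then $\|\tilde w_n-w_n\|=o(\alpha_n)$. The set $\{u:\|u\|^2+\nu_n\|u-w\|^2\le\|w\|^2\}$ is the ball with centre $\nu_nw/(1+\nu_n)$ and radius $\|w\|/(1+\nu_n)$. By (3.5), there is therefore $\tilde u_n$ with $\|\tilde u_n-u_n\|\le\|\tilde w_n-w_n\|$ and

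$$\Gamma_n:=\|\tilde w_n\|^2-\|\tilde u_n\|^2-\nu_n\|\tilde u_n-\tilde w_n\|^2\ge0.$$

With $s_n=\tilde u_n-x_n$, (3.2) becomes

$$v_{n+1}=\tau_ns_n+\alpha_ng_n,\qquad g_n=f(x_n)-x_n-s_n+o(1).\tag{3.12}$$

Define

$$\Phi_n=V_n(x_n,v_n),\qquad R_n=\|v_n\|^2+\|s_n\|^2,\qquad\Delta_n=\Gamma_n+\|s_n-\tilde k_nv_n\|^2+\alpha_n^2\|g_n\|^2.$$

Since $\inf S_n>0$ and $\|\tilde u_n\|\le\|\tilde w_n\|$,

$$\|x_n\|^2+R_n\le K\Phi_n,\qquad\|g_n\|^2\le K(1+\Phi_n).\tag{3.13}$$

The next lemma is the key to the borderline cases. When $\Delta_n$ is small the iterates move almost along a line, and along a line the method cannot maintain its speed.

**Lemma 3.8** *These sequences satisfy (2.7) for some $K>0$ and $\chi\in(0,1)$.*

*Proof* For an integer $L$ to be chosen and $n\ge2$, put $\Delta=\sum_{j=n}^{n+L-1}\Delta_j$ and $J=\sqrt{\Phi_n\Delta}+\Delta$. We claim that

$$\|v_{n+L}\|^2\le\tfrac12\|v_n\|^2+O_L(J).\tag{3.14}$$

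Until (3.14) is proved, constants without the subscript $L$ do not depend on $L$.

Define $\pi_n=1$, $\pi_{j+1}=\tau_j\tilde k_j\pi_j$ and $e_j=(\tilde k_j-\tilde\theta_j)\pi_j$. Then

$$0\le\pi_{j+1}\le m_j\pi_j+(e_j)_+,\qquad\pi_{j+1}+|e_j|\le K\pi_j.\tag{3.15}$$

By (3.12) and induction over the $L$ steps, the following hold up to errors $O_L(\sqrt\Delta)$:

$$v_j\approx\pi_jv_n,\qquad x_j\approx x_n+(\pi_{n+1}+\dots+\pi_j)v_n,\qquad\tilde u_j-\tilde w_j\approx e_jv_n.\tag{3.16}$$

In particular, (3.14) holds if $v_n=0$. Otherwise put
$$r_j=\langle x_n,v_n\rangle/\|v_n\|^2+\pi_{n+1}+\dots+\pi_j.$$
Insert (3.16) into $-\Gamma_j=2\langle\tilde w_j,\tilde u_j-\tilde w_j\rangle+(1+\nu_j)\|\tilde u_j-\tilde w_j\|^2$. Using (3.13) and $0\le\Gamma_j\le\Delta$, we obtain

$$|e_j|\,\big|2r_j+2\tilde\theta_j\pi_j+(1+\nu_j)e_j\big|\le K_LJ/\|v_n\|^2\qquad(n\le j<n+L).\tag{3.17}$$

If $\|v_n\|^2\le L^4K_LJ$, then (3.14) follows from (3.16). So assume that the right side of (3.17) is less than $L^{-4}$.

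Call $j$ *active* if $e_j\ge L^{-2}$. For such $j$, the second factor in (3.17) is at most $e_j$, and hence

$$-K\pi_j\le r_j\le0.\tag{3.18}$$

If none of $i,\dots,i'-1$ is active, then (3.15) and the definition of $\bar W$ give

$$\sum_{j=i}^{i'}\pi_j\le\bar W(\pi_i+1/L).\tag{3.19}$$

Fix $i\in[n,n+L]$. If $[i,n+L-1]$ contains active indices, let $a$ be the first and $b$ the last. By (3.18), $\sum_{j=a+1}^b\pi_j=r_b-r_a\le K\pi_a$. Consequently $\pi_{b+1}\le K\pi_a$. Applying (3.19) on $[i,a]$ and on $[b+1,n+L]$, we get

$$\sum_{j=i}^{n+L}\pi_j\le K_0(\pi_i+1/L),\tag{3.20}$$

with $K_0$ independent of $L$. If there is no active index, this is (3.19).

Taking $i=n$ in (3.20) shows that some $\pi_i$ is at most $2K_0/L$. Applying (3.20) at that index gives $\pi_{n+L}\le K_0(2K_0+1)/L$. Fix $L$ so that this is at most $1/2$. Then (3.16) proves (3.14).

For $0<t\le1$ we have $J\le t\Phi_n+2\Delta/t$. Iterating (3.14) gives $\|v_n\|^2\le K(tY_n+Z_n/t)$ with $\chi=2^{-1/L}$. The term $\chi^n$ in $Z_n$ absorbs the initial values. Since $\|s_n\|^2\le K(\|v_n\|^2+\Delta_n)$, (2.7) follows. For $t>1$ it follows from (3.13). □

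We turn to necessity. Let $\mathcal B=\mathbb C\times\mathbb R$, regarded as Euclidean $3$-space. Write its points as $\mathbf x=(x,x')$, and put $\mathbf 1=(1,0)$. Define

$$A_0(x,x')=\sigma^{-1}\big(-\mathrm i\,(x'/|x|)^{1/3}x,\ 0\big),\qquad A_0(0,x')=0,$$

using the real cube root. This operator is continuous and positively homogeneous. It vanishes when $x'=0$, and $\langle A_0\mathbf x,\mathbf x\rangle=0$.

Take $C=\mathcal B$, $w\ne0$ and $w'=a^3|w|$. The trial stepsize $\sigma$ gives $\mathbf y=((1+\mathrm ia)w,w')$. Then $\|\mathbf w-\mathbf y\|=|a||w|$ and $\sigma\|A_0\mathbf w-A_0\mathbf y\|=O(a^2)|w|$, so $\sigma$ is accepted when $|a|$ is small. The direction $\mathbf d=\sigma A_0\mathbf y$ is a real multiple of $(\mathrm iy,0)$, and (1.2) becomes

$$z=\Big(1+\frac{\gamma\,\mathrm ia}{1-\mathrm ia}\Big)w,\qquad z'=w'.\tag{3.21}$$

Given $\rho$, an *excursion* is a finite run of steps $n_1,\dots,n_2$ of Algorithm 3.4 in $\mathcal B$ with $C=\mathcal B$, $A=A_0$, $f(\mathbf x)=\rho\mathbf x+(1-\rho)\mathbf 1$ and $\theta_n=\Theta_n$, such that:

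- it starts from $\mathbf x_{n_1-1}=\mathbf x_{n_1}=\mathbf 1$ and ends with $x_{n_2}'=x_{n_2+1}'=0$;
- $\lambda_n=\sigma$ at every step;
- $\mathbf u_n$ is not computed from a mapping $T$, but is chosen subject to

$$\|\mathbf z_n\|^2-\|\mathbf u_n\|^2-\nu_n^T\|\mathbf u_n-\mathbf z_n\|^2\ge0.\tag{3.22}$$

Its *height* is the largest norm of its iterates.

**Lemma 3.9** *If (E) fails, then for some $\rho\in(0,1)$ there are excursions that start arbitrarily late and have arbitrarily large height.*

*Proof* CASE A: $\bar W=\infty$. Let $W_n^L=\sum_{j=0}^Lm_n\cdots m_{n+j-1}$, an empty product being $1$. We first show that for every $M$ there is $L$ with $W_n^L\ge M$ for infinitely many $n$.

Suppose this fails for some $M$, and take $L\ge2M^2$. For large $n$, some term $m_n\cdots m_{n+j-1}$ of $W_n^L$ is at most $M/L$, while $m_{n+j}\cdots m_{n+L-1}\le M$. Thus $m_n\cdots m_{n+L-1}\le1/2$ for all large $n$. This forces $\bar W<\infty$, a contradiction.

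Let $\rho=1/2$ and $W_n^L\ge M$. Start at step $n-1$ with $\mathbf u_{n-1}=\delta_{n-1}\mathbf z_{n-1}$, and take $\mathbf u_j=\mathbf z_j$ for the next $L$ steps. These choices satisfy (3.22). All real components vanish, so $\mathbf z_j=\mathbf w_j$. Since $\alpha_j\to0$, (3.2) gives, as $n\to\infty$ with $L$ fixed,

$$x_{n+L}=1-\tau_{n-1}(1-\delta_{n-1})W_n^L+o(1).$$

The height is therefore at least $cM-2$.

CASE B: $\bar W<\infty$. By Lemma 3.6, there is $\varepsilon_0>0$ such that the sums $\sum_{j\in I}(\psi_j^4-\varepsilon_0\alpha_j)$ are unbounded above, even over intervals $I$ that start arbitrarily late. Given $M>0$, take such an interval with sum at least $M$, and delete its longest initial segment with negative sum, if there is one. We obtain $I=[n_1+1,N]$ with sum at least $M$ and with all initial sums nonnegative.

*The planar components.* Put $s=\psi1_I$. For a small $\varepsilon>0$, define

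$$\bar v_n=\varepsilon\tau_{n-1}s_{n-1},\qquad\bar e_n=\varepsilon s_n-\Theta_n\bar v_n,\qquad a_n=\frac{\nu_n\bar e_n}{\gamma\nu^A},\qquad b_n=\frac{\nu_n\bar e_n}{\nu_n^T}.$$

Then

$$\bar v_{n+1}=m_n\bar v_n+\tau_n\bar e_n,\qquad\gamma a_n+b_n=\bar e_n,\qquad\nu^A\gamma^2a_n^2+\nu_n^Tb_n^2=\nu_n\bar e_n^2.\tag{3.23}$$

Choose $\chi<1$ with $\chi^4$ larger than both $1-1/\bar W$ and $\sup_n\Theta_n/(1+\Theta_n)$. Let

$$\omega_n=\max_{n_1\le j\le N+2}\chi^{|n-j|}(\varepsilon s_j+\alpha_j^{1/3}).$$

In the rest of the proof, constants are independent of $\varepsilon$, $\rho$ and $I$. For $n_1\le n\le N+2$ we have $\omega_{n\pm1}\ge\chi\omega_n$, $\alpha_n\le\omega_n^3$, and $a_n,b_n,\bar v_n=O(\omega_n)$. The $\omega_n$ are uniformly as small as we wish if $\varepsilon$ is small and $n_1$ is large. By (3.3), for $r\in\{2,3\}$,

$$t_{n_1}=0,\quad t_{j+1}=m_jt_j+O(\omega_j^r)\ \ (n_1\le j<n)\quad\Longrightarrow\quad t_n=O(\omega_n^r).\tag{3.24}$$

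For $n_1\le n\le N+1$, define the planar components by (3.2), by (3.21) with $a=a_n$, and by

$$u_n=(1+\mathrm ib_n-c_n)z_n,\qquad c_n=\tfrac12(1+\nu_n^T)b_n^2+K_0\omega_n^4.\tag{3.25}$$

We fix $K_0$ so large that, once $\omega_n$ is small,

$$|z_n|^2-|u_n|^2-\nu_n^T|u_n-z_n|^2=\big[2K_0\omega_n^4-(1+\nu_n^T)c_n^2\big]|z_n|^2\ge\omega_n^4|z_n|^2.\tag{3.26}$$

*Growth.* Put $X_n=x_n+S_nv_n$ and $\zeta_n=v_n/X_n$. We show by induction that, for $n_1\le j\le N+2$,

$$|X_j|\ge\tfrac12,\qquad|\zeta_j-\mathrm i\bar v_j|\le\omega_j.\tag{3.27}$$

This holds at $n_1$. Assume it for $j\le n$, where $n\le N+1$. We have $w_j/X_j=1+(\Theta_j-S_j)\zeta_j$. Put

$$e_j=\frac{u_j-w_j}{X_j},\qquad g_j=\frac{\rho x_j+1-\rho-u_j}{X_j}=O(1-\rho+\omega_j).$$

By (3.2),

$$\frac{X_{j+1}}{X_j}=1+h_je_j+W_{j+1}\alpha_jg_j,\qquad\frac{v_{j+1}}{X_j}=m_j\zeta_j+\tau_je_j+\alpha_jg_j.\tag{3.28}$$

Taylor expansion of (3.21), (3.25) and (3.28) gives

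$$e_j=\mathrm i\bar e_j+B_j+O(\omega_j^3),\qquad\zeta_{j+1}=m_j\zeta_j+\mathrm i\tau_j\bar e_j+\tilde B_j+O(\omega_j^3).$$

Here $B_j$ and $\tilde B_j$ are homogeneous quadratic polynomials in $(\zeta_j,\mathrm ia_j,\mathrm ib_j)$ with bounded *real* coefficients.

By (3.23) and (3.24) with $r=2$, we get $\zeta_j=\mathrm i\bar v_j+O(\omega_j^2)$ for $j\le n+1$. This proves the second part of (3.27) at $n+1$. It also shows that $B_j$ and $\tilde B_j$ are real up to $O(\omega_j^3)$. Applying (3.24) with $r=3$ to the imaginary parts gives $\operatorname{Im}\zeta_j=\bar v_j+O(\omega_j^3)$. Since $(u_j-x_j)/X_j=\Theta_j\zeta_j+e_j$, we deduce that

$$|\zeta_j|^2=\bar v_j^2+O(\omega_j^4),\qquad\Big|\frac{u_j-x_j}{X_j}\Big|^2=\varepsilon^2s_j^2+O(\omega_j^4),\qquad\Big|\frac{w_j}{X_j}\Big|^2=1+O(\omega_j^2).$$

Furthermore, (3.21), (3.23) and (3.25) give $|u_j/w_j|^2=1-\nu_j\bar e_j^2+O(\omega_j^4)$. Identity (3.4) now shows that

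$$|1+h_je_j|^2=1-q_j(\bar v_j,\varepsilon s_j)+O(\omega_j^4).$$

Since $q_j(\bar v_j,\varepsilon s_j)=O(\omega_j^2)$ and $\log(1+t)\ge t-t^2$ near zero, (3.28) yields

$$\log|X_{j+1}/X_j|^2\ge-q_j(\bar v_j,\varepsilon s_j)-K\omega_j^4-K(1-\rho)\alpha_j.$$

Sum over $n_1\le j\le n$, using (3.7) for the first term and (2.5) for the second. With $\bar\alpha=\sup_{j\ge n_1}\alpha_j$, the result is

$$\log|X_{n+1}|^2\ge\sum_{j\in I,\ j\le n}\Big[(\varepsilon^2-K\varepsilon^4)\psi_j^4-K(1-\rho+\bar\alpha^{1/3})\alpha_j\Big]-K(\varepsilon^2+\bar\alpha).$$

Fix $\varepsilon$ small and then $\rho$ close to $1$, both independently of $M$. For all sufficiently large $n_1$,

$$\log|X_{n+1}|^2\ge\frac{\varepsilon^2}2\sum_{j\in I,\ j\le n}(\psi_j^4-\varepsilon_0\alpha_j)-1\ge-1.$$

This completes the induction. It also gives $|x_{N+1}|\ge|X_{N+1}|/2\ge c\exp(\varepsilon^2M/4)$.

*The real components.* Starting from $x_{n_1}'=0$, define

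$$(1+\Theta_n)x_n'=\Theta_nx_{n-1}'+a_n^3|w_n|\quad(n_1<n\le N+1),\qquad x_{N+2}'=x_{N+3}'=0.$$

Since $a_{n_1}=0$, we have $w_n'=a_n^3|w_n|$ for $n_1\le n\le N+1$. So $A_0$ does produce the planar steps used above.

By (3.28), $|X_n|\ge\chi|X_{n-1}|$, and so $\omega_n^3|X_n|\ge\chi^4\omega_{n-1}^3|X_{n-1}|$. The choice of $\chi$ then gives $x_n'=O(\omega_n^3|X_n|)$. Determine $u_n'$ from

$$x_{n+1}'=(\rho\alpha_n+\beta_n)x_n'+(\tau_n-\alpha_n)u_n'.$$

Then $u_n'$ and $z_n'=w_n'$ are also $O(\omega_n^3|X_n|)$.

In the last step, $n_2=N+2$, the number $a=(w_{n_2}'/|w_{n_2}|)^{1/3}$ is $O(\omega_{n_2})$. Hence $\sigma$ is again accepted, and we use (3.21) with this $a$, followed by (3.25).

At every step the real components contribute $O(\omega_n^6|X_n|^2)$ to the left side of (3.22). Since $|z_n|\ge|X_n|/2$, this is dominated by (3.26). We have constructed the required excursion. □

We can now prove the main theorem.

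**Theorem 3.10** *Let the parameters satisfy Assumption 3.2. The following are equivalent.*

(i) *Condition (E) holds.*

(ii) *For every problem satisfying Assumption 3.1, every run of Algorithm 3.4 with*
$$(\theta_n-\Theta_n)_+\|x_n-x_{n-1}\|=o(\alpha_n)$$
*converges strongly to the point $\bar x=P_{Sol}f(\bar x)$.*

(iii) *For every problem satisfying Assumption 3.1, every run with $\theta_n=\Theta_n$ is bounded.*

*Proof* The implication (ii)⇒(iii) is clear.

(i)⇒(ii). We use the notation preceding Lemma 3.8, with $\bar x=0$. Choose $(S,P)\in\{(0,0),(S_{n+1},P_{n+1})\}$ such that $\Phi_{n+1}=\|x_{n+1}+Sv_{n+1}\|^2+P\|v_{n+1}\|^2$. Expanding by (3.12), we get

$$\Phi_{n+1}\le V_{n+1}(x_n+\tau_ns_n,\tau_ns_n)+2\alpha_n(1+S)\langle x_n,g_n\rangle+K\alpha_n\|s_n\|\|g_n\|+K\alpha_n^2\|g_n\|^2.$$

Put $\Pi_n=\langle f(0),x_n\rangle_+$. We have

$$\langle x_n,g_n\rangle\le-(1-\rho)\|x_n\|^2+\Pi_n+\|x_n\|(\|s_n\|+o(1)),\qquad\|x_n\|^2\ge\tfrac12\Phi_n-KR_n.$$

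Combine these with (3.9), (3.13) and

$$\alpha_n\sqrt{R_n(1+\Phi_n)}\le\alpha_n^{2/3}R_n+\alpha_n^{4/3}(1+\Phi_n).$$

For large $n$ the result is

$$\Phi_{n+1}\le\Big(1-\frac{1-\rho}2\alpha_n\Big)\Phi_n-c\Delta_n+(\eta_n+K\alpha_n^{2/3})R_n+\alpha_n(K\Pi_n+o(1)).\tag{3.29}$$

The sequence $(\eta_n+K\alpha_n^{2/3})^2$ is negligible, and $K\Pi_n\le(1-\rho)\Phi_n/4+K'$. Lemmas 2.5 and 3.8 therefore show that $\{\Phi_n\}$ is bounded.

Consider the indices with $R_n\le\alpha_n^{1/3}$. If there are infinitely many, then $w_n-x_n\to0$ and $u_n-x_n\to0$ along them. By Lemma 3.5, every weak cluster point $p$ of this subsequence lies in $Sol$. Since $0=P_{Sol}f(0)$, it satisfies $\langle f(0),p\rangle\le0$. Thus $\Pi_n\to0$ along these indices.

At all other indices, $\Pi_n\le K\le K\alpha_n^{-1/3}R_n$. Hence, for all $n$,

$$\alpha_n\Pi_n\le K\alpha_n^{2/3}R_n+o(\alpha_n).$$

Inserting this in (3.29) and applying Lemma 2.5 again gives $\Phi_n\to0$, so $x_n\to\bar x$.

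(iii)⇒(i). Suppose that (E) fails. Lemma 3.9 provides $\rho$ and excursions on disjoint successive intervals $I_1,I_2,\dots$, the $k$th of height at least $k2^k$. Let $H=C$ be the Hilbert sum $\mathbb R\oplus\mathcal B\oplus\mathcal B\oplus\cdots$, with blocks numbered $0,1,2,\dots$. Put

$$A=0\oplus A_0\oplus A_0\oplus\cdots,\qquad x^\circ=(1,2^{-1}\mathbf 1,2^{-2}\mathbf 1,\dots),\qquad f(x)=\rho x+(1-\rho)x^\circ.$$

By compactness and homogeneity, for each $\varepsilon>0$ there is $K_\varepsilon$ with

$$\|A_0\mathbf x-A_0\mathbf y\|\le\varepsilon(\|\mathbf x\|+\|\mathbf y\|)+K_\varepsilon\|\mathbf x-\mathbf y\|.$$

By Minkowski's inequality, $A$ is well defined and obeys the same estimate. So it is uniformly continuous on bounded sets. It acts continuously on each finite-dimensional block, so it is also weakly sequentially continuous. Since $\langle Ax,x\rangle=0$, the hypothesis of (2.4) gives $\langle Ap,y\rangle\ge0$ for all $y$, that is, $Ap=0$. Thus (2.4) holds, and $0\in M(C,A)$.

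Start from $x_0=x_1=x^\circ$, take $\theta_n=\Theta_n$, and prescribe $u_n$ blockwise as follows.

- In block $k\ge1$, take $u_n=z_n$ before $I_k$, so that the block rests at $2^{-k}\mathbf 1$. During $I_k$, follow the $k$th excursion scaled by $2^{-k}$. Afterwards, take $u_n=\delta_nz_n$.
- In block $0$, take $u_n=(\delta_n+(1-\delta_n)t_n)z_n$ with $t_n\in[0,1/2]$. Choose $t_n$ so that this coordinate of $w_{n+1}$ is nonzero and differs from those of $w_1,\dots,w_n$. By induction this coordinate is a nonconstant affine function of $t_n$, so only finitely many values are excluded.

Outside $I_k$, the real component of block $k$ of $w_n$ is zero. Hence $A$ vanishes on that block at both $w_n$ and $y_n$. The line search and step (1.2) in $H$ therefore agree with those of the excursion in progress, and leave the other blocks unchanged.

By the choice in block $0$, the points $z_n$ are distinct and nonzero. Define

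$$Tz_n=\frac{u_n-\delta_nz_n}{1-\delta_n},\qquad Tz=0\ \text{ at all other points}.$$

Block $0$ shows that $Tz_n\ne z_n$, so $F(T)=Sol=\{0\}$. Inequality (3.22) holds in every block, so $T$ is $\kappa$-demicontractive by (2.3).

To check demiclosedness, let $p_j\rightharpoonup p$ and $p_j-Tp_j\to0$. If infinitely many $p_j$ lie outside $\{z_n\}$, then $p=0$. Otherwise, eventually $p_j=z_{n_j}$ with $n_j\to\infty$. On each fixed block, $T$ then eventually acts as multiplication by a number in $[0,1/2]$. So every block of $p_j$ tends to zero, and again $p=0$.

Assumption 3.1 is thus satisfied, but the run reaches norm at least $k$ during the $k$th excursion. This contradicts (iii). □

To make (E) explicit for convergent parameters, suppose $\beta_n\to\beta$ and $\delta_n\to\delta$. Put $\nu=\lim\nu_n$, $\tau=1-\beta$ and

$$\Lambda(m)=\nu(1-m)^2-(1+m)(m-\beta).$$

This function has negative derivative on $[0,1]$ and one zero $m^*\in(\beta,1)$. Let $\theta^*=m^*/\tau$.

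**Corollary 3.11** *Under Assumption 3.2, with $\beta_n\to\beta$ and $\delta_n\to\delta$, the following hold.*

(a) *If $\Theta_n\to\Theta<\theta^*$, then (E) holds.*

(b) *If $\Theta_n\to\theta^*$ and $(|\Theta_n-\theta^*|+|\beta_n-\beta|+|\delta_n-\delta|)^2$ is negligible, then (E) holds.*

(c) *Let $\beta_n\equiv\beta$, $\delta_n\equiv\delta$, $\Theta_n=\theta^*+n^{-p}$ and $\alpha_n=an^{-q}$, where $p>0$, $0<q\le1$ and $0<a<\tau$. Then (E) holds if and only if $2p>q$.*

*Proof* Let $\Theta=\lim\Theta_n\le\theta^*$ and $m=\tau\Theta<1$. Then $\bar W<\infty$. Put $W=1/(1-m)$, $h=\tau W$ and $\epsilon_n=|\Theta_n-\Theta|+|\beta_n-\beta|+|\delta_n-\delta|$. For the limiting constant parameters, the form $Q$ is

$$h\Lambda(m)\sum s_n^2+h\nu m\sum(s_n-s_{n-1})^2.$$

From $W_n-W=m_n(W_{n+1}-W)+(m_n-m)W$ and (3.3), we get $|W_n-W|\le K\hat\epsilon_n$, with $\chi=1-1/\bar W$. Hence $Q(s)\ge\sum(h\Lambda(m)-K\hat\epsilon_n)s_n^2$, and so

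$$E(n,N)\le\sum_{j=n}^N\big(K\hat\epsilon_j-h\Lambda(m)\big)_+^2.$$

This proves (a), (b) and the sufficiency in (c).

Now let $2p\le q$ in (c). For large $n$, the differences $t_n=W_n-(1-m_n)^{-1}$ satisfy $t_n=m_nt_{n+1}+O(1/n)$, so $t_n=O(1/n)$. For $s_n=tn^{-p/2}$ and large $n$, it follows that

$$q_n(\tau s_{n-1},s_n)=h_ns_n^2\big(\Lambda(m_n)+O(1/n)\big)\le-ct^2n^{-2p}.$$

Taking $t^2=c$ and truncating gives $E(1,N)\ge c^2\sum_{n\le N}n^{-2p}-K$. So (E) fails. □

*Remark 3.12*

(a) Theorem 3.10 contains [10, Theorem 3.7], with the two bounds of Remark 3.3 and after discarding finitely many steps. Indeed, for a small constant $\Theta_n\equiv\Theta$ we have $D_n\ge\tau_n\nu_n-O(\Theta)$ and $G_n=O(\Theta)$. Hence $Q\ge0$ and (E) holds, while (1.4) implies (1.5).

(b) Only the bound $\Theta_n$ must stay away from zero. The parameters $\theta_n$ themselves may vanish, oscillate or depend on the iterates.

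(c) For constant parameters in the range considered in [6], the inequality $\Theta<\theta^*$ is, after a change of variables, the weak convergence condition of that paper. We do not claim this inequality as new. The contribution here is the exact criterion for variable sequences and its dependence on $\{\alpha_n\}$.

(d) The divergent problem in Theorem 3.10 lies outside the class of [10]. For variable parameters, we do not claim that (E) is necessary within that smaller class.

## 4 Numerical examples

We evaluate the criterion in three cases. All values are computed in closed form.

*Example 4.1* Example 4.1 of [10] uses $\gamma=0.85$, $\kappa=1/5$, $\beta_n\to1/2$, $\delta_n\to3/5$ and $\theta_n=1/(5n+2)$. Here $\nu=23/40$, and $\Lambda(m)=0$ reads $17m^2+66m-43=0$. Thus

$$\theta^*=\frac{\sqrt{7280}-66}{17}\approx1.1366.$$

With the other parameters unchanged, every sequence $\theta_n\in[0,1.13]$ gives strong convergence. This includes $\theta_n\equiv1$ and $\theta_n=(n-1)/(n+2)$.

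*Example 4.2* Let $\beta_n=\kappa=0$ and $\gamma=\delta_n=2/3$, so that $\nu_n=1$ and $\theta^*=1/3$. When $\bar W<\infty$, the relation $h_n=1+S_{n+1}$ gives

$$Q(s)=\sum_n(s_n^2-2S_ns_{n-1}s_n).$$

Let $\Theta_n$ alternate between $a>0$ and $b>0$. If $ab\ge1$, then $\bar W=\infty$. Otherwise,
$$S_n+S_{n+1}=\frac{a+b+2ab}{1-ab}.$$
If this sum is at most $1$, then $Q\ge0$, because $2s_{n-1}s_n\le s_{n-1}^2+s_n^2$. If it exceeds $1$, a small constant test sequence gives $E(1,N)\ge cN-K$. Hence (E) holds exactly when $a+b+3ab\le1$. The boundary choice $(a,b)=(1/9,2/3)$ is admissible.

*Example 4.3* We show that $\theta^*$ is optimal within the class of [10], for every $\{\alpha_n\}$. As in the tests of [6], we use rotations. Let $\beta_n\equiv\beta$, $\delta_n\equiv\delta$, $\theta_n\equiv\theta>\theta^*$ and $m=\tau\theta$. On $H=C=\mathbb C$, take

$$Ax=-\frac{\mathrm ia}\sigma x,\qquad Tx=\frac{e^{\mathrm i\varphi}-\kappa}{1-\kappa}x,\qquad f(x)=\frac x2,$$

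where $a=\varepsilon\nu/(\gamma\nu^A)$, $\varphi=\varepsilon\nu(1+\nu^T)/\nu^T$ and $\varepsilon>0$ is small. Then $A$ is linear and monotone, $T$ is $\kappa$-strictly pseudocontractive, and $Sol=\{0\}$.

The computation in (3.21) gives $u_n=Mw_n$, where $M=1+\mathrm i\varepsilon+O(\varepsilon^2)$ and $|M|^2=1-\nu\varepsilon^2+o(\varepsilon^2)$. Thus $x_{n+1}=b_nx_n-c_nx_{n-1}$, with $c_n\neq0$ and

$$b_n\to b=\beta+(\tau+m)M,\qquad c_n\to c=mM.$$

If $m>1$, then $|c|>1$. The determinant of two independent solutions grows geometrically, so one of them is unbounded.

If $m\le1$, then $|c|<1$ and $b-c\bar b=\beta-m(\tau+m)|M|^2+\tau(1+m)M$. Expansion gives

$$|b-c\bar b|^2-(1-|c|^2)^2=-\tau(1+m)\Lambda(m)\varepsilon^2+o(\varepsilon^2)>0.$$

If both roots $r_1,r_2$ of $r^2-br+c$ lay in the closed unit disc, we would have

$$|b-c\bar b|=\big|r_1(1-|r_2|^2)+r_2(1-|r_1|^2)\big|\le1-|c|^2.$$

Hence, say, $|r_1|>1>|r_2|$, and $r_1$ is an attracting fixed point of $r\mapsto b-c/r$. For large $n$, a small disc about $r_1$ is invariant under the recursion for the ratios $x_n/x_{n-1}$. Starting in this disc and solving backwards to $x_0,x_1$ gives a run that grows geometrically.

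## 5 Conclusion

Under Assumption 3.2, condition (E) describes exactly the inertial bounds for which the self-adaptive projection and contraction method converges strongly on all problems satisfying Assumption 3.1. When it holds, the on-line rule of [10] is needed only for the part of the inertia that exceeds the bound. When it fails, the iterates can be unbounded. We leave open the exact criterion for bounds $\Theta_n$ that approach zero, and the necessity of (E) for variable parameters within the class of pseudomonotone operators and strict pseudocontractions.

## References

1. Alvarez, F., Attouch, H.: An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. Set-Valued Anal. **9**, 3–11 (2001)
2. Attouch, H., Cabot, A.: Convergence of a relaxed inertial proximal algorithm for maximally monotone operators. Math. Program. **184**, 243–287 (2020)
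3. Benguria, R., Brezis, H., Lieb, E.H.: The Thomas–Fermi–von Weizsäcker theory of atoms and molecules. Commun. Math. Phys. **79**, 167–180 (1981)
4. Censor, Y., Gibali, A., Reich, S.: The subgradient extragradient method for solving variational inequalities in Hilbert space. J. Optim. Theory Appl. **148**, 318–335 (2011)
5. Cholamjiak, P., Thong, D.V., Cho, Y.J.: A novel inertial projection and contraction method for solving pseudomonotone variational inequality problems. Acta Appl. Math. **169**, 217–245 (2020)
6. Cortild, D., Peypouquet, J.: Krasnoselskii–Mann iterations: inertia, perturbations and approximation. J. Optim. Theory Appl. (2025). https://doi.org/10.1007/s10957-024-02600-5
7. Denisov, S.V., Semenov, V.V., Chabak, L.M.: Convergence of the modified extragradient method for variational inequalities with non-Lipschitz operators. Cybern. Syst. Anal. **51**, 757–765 (2015)
8. Dong, Q.L., Cho, Y.J., Zhong, L.L., Rassias, T.M.: Inertial projection and contraction algorithms for variational inequalities. J. Glob. Optim. **70**, 687–704 (2018)
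9. He, B.S.: A class of projection and contraction methods for monotone variational inequalities. Appl. Math. Optim. **35**, 69–76 (1997)
10. Jolaoso, L.O., Aphane, M.: Strong convergence inertial projection and contraction method with self adaptive stepsize for pseudomonotone variational inequalities and fixed point problems. J. Inequal. Appl. **2020**, 261 (2020)
11. Jolaoso, L.O., Shehu, Y., Yao, J.C.: Strongly convergent inertial proximal point algorithm without on-line rule. J. Optim. Theory Appl. **200**, 555–584 (2024)
12. Korpelevich, G.M.: The extragradient method for finding saddle points and other problems. Èkon. Mat. Metody **12**, 747–756 (1976)
13. Maulén, J.J., Fierro, I., Peypouquet, J.: Inertial Krasnoselskii–Mann iterations. arXiv:2210.03791
14. Moudafi, A.: Viscosity approximation methods for fixed-points problems. J. Math. Anal. Appl. **241**, 46–55 (2000)
15. Ogura, N., Yamada, I.: Non-strictly convex minimization over the fixed point set of an asymptotically shrinking nonexpansive mapping. Numer. Funct. Anal. Optim. **23**, 113–137 (2002)
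16. Polyak, B.T.: Some methods of speeding up the convergence of iteration methods. USSR Comput. Math. Math. Phys. **4**(5), 1–17 (1964)
17. Solodov, M.V., Svaiter, B.F.: A new projection method for variational inequality problems. SIAM J. Control Optim. **37**, 765–776 (1999)
18. Teschl, G.: Jacobi Operators and Completely Integrable Nonlinear Lattices. Am. Math. Soc., Providence (2000)
19. Tian, M., Jiang, B.N.: Inertial hybrid algorithm for variational inequality problems in Hilbert spaces. J. Inequal. Appl. **2020**, 12 (2020)
20. Uzor, V.A., Alakoya, T.O., Mewomo, O.T.: Strong convergence of a self-adaptive inertial Tseng's extragradient method for pseudomonotone variational inequalities and fixed point problems. Open Math. **20**, 234–257 (2022)
21. Vuong, P.T.: On the weak convergence of the extragradient method for solving pseudo-monotone variational inequalities. J. Optim. Theory Appl. **176**, 399–409 (2018)
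22. Xu, H.K.: Iterative algorithms for nonlinear operators. J. Lond. Math. Soc. **66**, 240–256 (2002)
23. Yao, Y., Adamu, A., Shehu, Y.: Strongly convergent inertial forward-backward-forward algorithm without on-line rule for variational inequalities. Acta Math. Sci. **44**, 551–566 (2024)
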